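\documentclass[envcountsame,envcountsect]{llncs}
\usepackage{mathtools,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\LOCAL}{\ensuremath{\mathcal{LOCAL}}}
\newcommand{\CONGEST}{\ensuremath{\mathcal{CONGEST}}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\myparagraph}[1]{\par\smallskip\noindent{\bf #1:~}}

\begin{document}
\sloppy
\title{Unconditional Hardness of Distributed Approximation for Weighted Max-Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the \LOCAL{} model, a $(1-\eps)$-approximate maximum cut can be found in $O(\log n/\eps)$ rounds. We prove that on edge-weighted graphs nothing comparable is possible with short messages. For every constant $\alpha>16/17$, a randomized $\alpha$-approximation of weighted Max-Cut requires $n^{\Omega(1)}$ rounds in the \CONGEST{} model, where the exponent depends on $\alpha$. The bound uses no complexity assumption, allows unlimited local computation, and holds on graphs of diameter $3$ with integer weights $O(n)$. We prove polynomial lower bounds also for weighted Max-Dicut above $12/13$, and for weighted Max-3Lin and Max-3SAT above $1/2$ and $7/8$. The last two thresholds are optimal, since a random assignment attains them with no communication.

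For every sufficiently small constant $\eps>0$, we further show that $(1-\eps)$-approximation of weighted Max-Cut takes $\tilde\Theta(n)$ rounds in the \CONGEST{} model. Our main tool is a Label Cover instance with arbitrarily small constant soundness, which hides many set-disjointness instances behind nested bottlenecks of the network.
\end{abstract}

\section{Introduction}
Max-Cut asks for a partition of the vertices of a graph into two sides that maximizes the total weight of the edges between the sides. It has long been a test case for the theory of approximation. A random cut achieves the ratio $1/2$, semidefinite programming achieves $0.878$ \cite{GW95}, and the classical hardness result of H{\aa}stad rules out ratios above $16/17$ unless $P=NP$ \cite{Has01,TSSW00}.

In the distributed version of the problem, the graph is also the communication network, and every vertex has to choose its own side. Censor-Hillel, Levy and Shachnai \cite{CLS17} asked which ratios can be reached within a bounded number of rounds. In the \LOCAL{} model they obtained the ratio $1-\eps$ in $O(\log n/\eps)$ rounds, by splitting the graph into clusters of small diameter and solving each cluster at a single vertex. Their analysis bounds the probability of losing each individual edge, so it applies to weighted graphs as well. In the \CONGEST{} model, where a message has $O(\log n)$ bits, they reached $1-\eps$ on bipartite graphs, but only $1/2$ on general graphs.

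It is natural to suspect that this gap is inherent. However, the vertices may perform arbitrary local computations, and a proof has to show that the necessary \emph{information} cannot travel fast enough. Such a proof is known for computing an exact weighted maximum cut \cite{BCD19}. For constant ratios, the best unconditional lower bound we are aware of is logarithmic, and it holds already in the \LOCAL{} model \cite{CL23}. Does limited bandwidth, by itself, make Max-Cut hard to approximate?

We show that on weighted graphs it does. Moreover, H{\aa}stad's thresholds for Max-Cut, Max-3Lin and Max-3SAT all hold as unconditional polynomial lower bounds in the \CONGEST{} model.

\subsection{The Challenge}
The usual way to prove a \CONGEST{} lower bound is to divide the network between two players, who simulate the algorithm and thereby solve a hard communication problem \cite{DHK12}. This requires that few edges cross between the players. On the other hand, a constant gap for Max-Cut requires that the crossing edges carry a constant fraction of the weight, or else the players can ignore them. The two sides must therefore interact through a few heavy edges, and a small violation inside one side must not free its player to place the endpoints of these edges at will.

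Sharp thresholds raise a second difficulty. H{\aa}stad's reduction starts from a Label Cover instance that is either satisfiable or has value at most $\delta$, for a tiny $\delta$. A single bottleneck cannot make such a gap hard. If a satisfiable instance is divided between two players, then they can satisfy all the internal constraints, or alternatively all the crossing ones, and one of these options has half of the weight. Parallel repetition of the whole instance does not help, because a repeated constraint mixes the inputs of both players, and the bottleneck disappears.

Finally, the players cannot share variables. A vertex adjacent to many constraints of both players is a wide communication channel. Each player has to work with private copies, and enforcing their equality by explicit constraints would dilute the gap.

\subsection{Our Contribution}
We use two techniques. The first is \emph{proximity-based}. Each player writes an error-correcting encoding of an element on $O(\log n)$ heavy vertices, and certifies by a PCP of proximity that the element belongs to its input set. This gives an absolute constant $\eps_0>0$ such that a $(1-\eps_0)$-approximation of weighted Max-Cut or Max-Dicut needs $n/\polylog n$ rounds (Theorem~\ref{thm:linear}). A simple sampling algorithm matches this bound up to the polylogarithmic factor (Theorem~\ref{thm:upper}).

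The second technique, which is our main contribution, is \emph{hierarchy-based}. We spread a Label Cover instance over the leaves of a binary tree of large constant depth. Each level of the tree has its own set-disjointness instance, which is much larger than the number of constraints that cross that level. If all the instances intersect, the Label Cover instance is satisfiable, and if all are disjoint, its value is below $\delta$ (Theorem~\ref{thm:lc}). Copies of a variable in different leaves are never compared directly. Instead, a martingale argument shows that they look alike across most short ranges of levels.

Composing this instance with H{\aa}stad's test yields $n^{\Omega(1)}$ lower bounds for weighted Max-Cut above $16/17$ and weighted Max-Dicut above $12/13$ (Theorem~\ref{thm:main}). For weighted Max-3Lin and Max-3SAT it yields sharp thresholds: the ratios $1/2$ and $7/8$ need no communication, and every larger constant ratio needs polynomially many rounds (Theorem~\ref{thm:csp}). Table~\ref{tab} compares these bounds with the earlier ones.

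\begin{table}
\caption{Bounds for the weighted problems. In the new bounds the ratio is a constant, and the exponent in $n^{\Omega(1)}$ depends on it.}\label{tab}
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
Problem & Ratio & Model & Rounds & \\
\hline
Max-Cut & $1/2$ & \CONGEST & $0$ & folklore\\
Max-Cut & $1-\eps$, $\eps$ small & \LOCAL & $\Theta(\log n/\eps)$ & \cite{CLS17,CL23}\\
Max-Cut & exact & \CONGEST & $\tilde\Omega(n^2)$ & \cite{BCD19}\\
\hline
Max-Cut, Max-Dicut & $1-\eps$, $0<\eps\le\eps_0$ & \CONGEST & $\tilde\Theta(n)$ & new\\
Max-Cut & $>16/17$ & \CONGEST & $n^{\Omega(1)}$ & new\\
Max-Dicut & $>12/13$ & \CONGEST & $n^{\Omega(1)}$ & new\\
Max-3Lin & $>1/2$ (optimal) & \CONGEST & $n^{\Omega(1)}$ & new\\
Max-3SAT & $>7/8$ (optimal) & \CONGEST & $n^{\Omega(1)}$ & new\\
\hline
\end{tabular}
\end{table}

We do not determine the exact threshold for Max-Cut, and all our lower bounds use weights. The latter restriction cannot be removed by a simulation across a fixed cut (see \cite[Section 5]{BCD19} for limitations of this kind). Indeed, suppose that $q$ of the $m$ edges of an unweighted graph cross between the players. If $q\le\eps m/2$, they can solve their sides separately. Otherwise, they can exchange the whole graph at the cost of $O(1/\eps)$ simulated rounds.

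\subsection{Background and Related Work}
Following \cite{CLS17}, Kawarabayashi and Schwartzman \cite{KS18} gave fast \CONGEST{} algorithms with ratio $1/2-\eps$ for weighted Max-Cut and Max-Dicut, and Bamas and Esperet \cite{BE19} studied local algorithms on regular graphs. Chang and Li \cite{CL23} proved that the $O(\log n/\eps)$ bound of \cite{CLS17} is tight for small $\eps$.

The closest work to ours is by Bachrach et al.\ \cite{BCD19}. Besides the lower bound for exact weighted Max-Cut, they gave an $\tilde O(n)$-round $(1-\eps)$-approximation for the unweighted problem. They also used error-correcting codes on the cut between the players to prove hardness of approximating Maximum Independent Set. Efron, Grossman and Khoury \cite{EGK20} improved the latter bounds using many players. We take the use of codes from these two papers.

Several of our ingredients come from the PCP literature: PCPs of proximity \cite{BGHSV06,DR06,BS08,Din07}, parallel repetition \cite{Raz98}, the three-query test of \cite{Has01}, and the gadgets of Trevisan et al.\ \cite{TSSW00}. Our layers are reminiscent of the multilayered PCP of \cite{DGKR05}, and our blank questions of the games of Feige and Kilian \cite{FK00}. PCPs have been combined with communication protocols for fine-grained hardness \cite{ARW17}, and low-soundness Label Cover has been used for sensitivity and locality lower bounds \cite{FHY26}. What is new here is a Label Cover instance that respects a hierarchy of bandwidth bottlenecks, together with its analysis.

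In the sequential setting, a recent preprint \cite{OAI26} proves that beating the ratio of \cite{GW95} is NP-hard. We do not use this result, and we do not know whether it has an unconditional \CONGEST{} analogue.

\section{Preliminaries}
We write $[N]=\{1,\dots,N\}$, and $\sigma_{\le h}$ for the first $h$ bits of a string $\sigma$. A cut assigns a sign in $\{\pm1\}$ to every vertex. Its value in Max-Cut is the weight of the edges whose endpoints have different signs. Its value in Max-Dicut is the weight of the arcs that go from a $+1$ vertex to a $-1$ vertex. We merge parallel edges by adding their weights, and we allow antiparallel arcs. In Max-3Lin the constraints are equations $x_1x_2x_3=b$ over $\{\pm1\}$, and in Max-3SAT they are clauses. In both problems every constraint has three distinct variables, and the value of an assignment is the weight of the satisfied constraints. The optimal value is denoted by $\OPT$.

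\myparagraph{Model}
The network has $n$ vertices with distinct $O(\log n)$-bit identifiers. In a round of the \CONGEST{} model, every vertex sends $O(\log n)$ bits to each neighbor. Local computation is unrestricted, and our lower bounds allow shared randomness. Weights are positive integers bounded by a polynomial in $n$. Initially a vertex knows $n$, the maximum degree, the identifiers of its neighbors, and the weights and directions of its edges. For Max-3Lin and Max-3SAT, the network is the bipartite incidence graph of variables and constraints. Each constraint vertex knows its constraint and its weight, and each variable outputs its own value.

An \emph{$\alpha$-approximation} outputs, on every input, a solution of value at least $\alpha\cdot\OPT$ with probability at least $\psi$, where $\psi>0$ is an arbitrary constant. An algorithm whose expected ratio is $\alpha$ reaches the ratio $\alpha-\psi$ with probability at least $\psi$. Hence our lower bounds apply also to approximation in expectation, with $\eps_0$ halved in Theorem~\ref{thm:linear}.

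\myparagraph{Known results}
We use the following four theorems.

\begin{theorem}[Set disjointness \cite{KS92,Razb92}]\label{thm:disj}
Suppose that Alice and Bob hold nonempty sets $S_0,S_1\subseteq[N]$. Every public-coin protocol that decides whether $S_0\cap S_1=\emptyset$ with error at most $1/3$ uses $\Omega(N)$ bits.
\end{theorem}

\begin{theorem}[Short PCPs of proximity \cite{BS08,Din07}]\label{thm:pcpp}
There is a constant $\gamma_0>0$ with the following property. For every Boolean circuit $C$ with $k\le|C|$ inputs, there is a 3CNF formula with $|C|\polylog|C|$ clauses, over the inputs and auxiliary variables, such that:
\begin{enumerate}
\item every input accepted by $C$ extends to a satisfying assignment;
\item if an input differs in more than $k/20$ positions from every accepted input, then each of its extensions violates at least a $\gamma_0$ fraction of the clauses.
\end{enumerate}
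\end{theorem}
In this theorem a clause consists of three literals, which need not be distinct.

\begin{theorem}[Parallel repetition \cite{Raz98}]\label{thm:raz}
For all $\xi>0$ and $a$, there is $\theta<1$ with the following property. If a two-prover one-round game has answers of at most $a$ bits and value at most $1-\xi$, then its $t$-fold parallel repetition has value at most $\theta^t$, for every $t$.
\end{theorem}

\begin{theorem}[Dicut gadgets \cite{TSSW00}]\label{thm:tssw}
For each $b\in\{\pm1\}$ there is a finite digraph with nonnegative rational weights and three terminals, with the following property. Given the signs $x_1,x_2,x_3$ of the terminals, the best value of a directed cut is $13/2$ if $x_1x_2x_3=b$, and at most $11/2$ otherwise.
\end{theorem}

\section{Proximity-Based Bounds}
In this section we determine the complexity of ratios close to $1$. We first turn a set into a formula that interacts with the outside world through only a few variables. We then translate formulas into cuts, and join two of them by a small number of heavy edges. Both translations are used again in the following sections.

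\subsection{From Sets to Formulas}
\begin{lemma}\label{lem:enc}
There are constants $\gamma,c>0$ such that the following holds for all sufficiently large $N$ and all $M\ge N\log^cN$. There is $k=O(\log N)$, and for every nonempty $S\subseteq[N]$ there is a 3CNF formula $\Phi_S$ with exactly $M$ clauses over the variable set $[4M]$. The variables in $[k]$ are called the \emph{interface}. These formulas satisfy:
\begin{enumerate}
\item[(a)] If $S_0\cap S_1\neq\emptyset$, then $\Phi_{S_0}$ and $\Phi_{S_1}$ have satisfying assignments that agree on the interface.
\item[(b)] If $S_0\cap S_1=\emptyset$, then for any assignments $X_0,X_1$, either some $X_\beta$ violates at least $\gamma M$ clauses of $\Phi_{S_\beta}$, or $X_0$ and $X_1$ differ on at least $\gamma k$ interface variables.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Gilbert--Varshamov bound, there is a code $\mathrm{Enc}:[N]\to\{0,1\}^k$ with $k=O(\log N)$ and minimum distance at least $k/4$. The set $\mathrm{Enc}(S)$ is accepted by a circuit of size $O(Nk)$. Apply Theorem~\ref{thm:pcpp} to this circuit, and let its inputs be the interface. For a suitable $c$, the formula has at most $M$ clauses, and hence at most $k+3M\le4M$ variables. Repeat the clauses cyclically until there are exactly $M$. This decreases the violated fraction of any assignment by a factor of at most $2$. Set $\gamma=\min\{\gamma_0/2,1/10\}$.

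For (a), extend the encoding of a common element. For (b), suppose that each $X_\beta$ violates fewer than $\gamma M$ clauses. Then its interface is within distance $k/20$ of $\mathrm{Enc}(a_\beta)$ for some $a_\beta\in S_\beta$. Since $a_0\ne a_1$, the two interfaces differ in at least $k/4-k/10\ge\gamma k$ positions.\qed
\end{proof}

\subsection{From Parity Equations to Cuts}
The next lemma gives the cut gadgets of \cite{TSSW00} in a form in which the constant of that paper is a fourth terminal.

\begin{lemma}\label{lem:gadget}
For each $b\in\{\pm1\}$ there is an unweighted graph $H_b$ with four terminals of degree $4$ and at most $10$ inner vertices, with the following property. Given the signs $x_1,\dots,x_4$ of the terminals, the best value of a cut is $17-b$ if $x_1x_2x_3x_4=b$, and $15-b$ otherwise.
\end{lemma}

\begin{proof}
Let $P_{+1}$ consist of the four vectors in $\{\pm1\}^4$ with exactly one entry $+1$, and let
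\[P_{-1}=\{(-,-,-,-),\ (+,+,-,-),\ (+,-,+,-),\ (+,-,-,+)\}.\]
The vectors of $P_b$ are pairwise orthogonal. Together with their negations, they are all eight sign vectors whose product is $-b$.

Create a vertex $y_a$ for every $a\in P_b$. Join it to the $i$th terminal by an edge if $a_i=-1$, and by a path of length two if $a_i=+1$. There are $5-b$ such paths. An edge contributes $(1+a_ix_iy_a)/2$ to the cut. A path contributes $1+(1+a_ix_iy_a)/2$, for the best sign of its middle vertex. Optimizing over the signs $y_a$ gives the value
\[13-b+\frac12\sum_{a\in P_b}|\langle a,x\rangle|.\]
If the product of $x$ is $b$, then $x$ differs from every $a\in P_b$ in an odd number of entries, and the sum is $8$. Otherwise $x=\pm a$ for one $a\in P_b$, and the sum is $4$.\qed
\end{proof}

\subsection{A Near-Linear Lower Bound for $(1-\eps)$-Approximation}
\begin{theorem}\label{thm:linear}
There is a constant $\eps_0>0$ such that every $(1-\eps_0)$-approximation for weighted Max-Cut or weighted Max-Dicut requires $n/\polylog n$ rounds in the \CONGEST{} model, even on graphs of constant diameter with weights $O(n)$.
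\end{theorem}

\begin{proof}
Replacing each edge by two opposite arcs reduces Max-Cut to Max-Dicut, so we consider Max-Cut. Let $M=\lfloor n/170\rfloor$, and let $N$ be the largest integer with $N\log^cN\le M$. Alice is player $0$ and Bob is player $1$, and they hold $S_0,S_1\subseteq[N]$.

Player $\beta$ creates a reference vertex $\rho^\beta$, and a vertex $x^\beta_v$ for each variable $v$ that is in the interface or occurs in $\Phi_{S_\beta}$. A cut defines an assignment $X_\beta$, in which $v$ is true if and only if $x^\beta_v\rho^\beta=-1$. We impose equations of two kinds.
\begin{itemize}
\item For every clause of $\Phi_{S_\beta}$ and every nonempty subset $I$ of its three literal positions, an equation of weight $k$ states that an odd number of the literals in $I$ are true. This equation prescribes the product of $|I|$ variable vertices and $4-|I|$ copies of $\rho^\beta$. A satisfied clause violates exactly $3$ of its $7$ equations, and a violated clause violates all $7$.
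\item For every $p\in[k]$, an equation of weight $M$ states that $x^0_p\rho^0x^1_p\rho^1=1$, that is, $X_0(p)=X_1(p)$.
\end{itemize}
Replace every equation by a copy of the appropriate $H_b$, all of whose edges have the weight of the equation. The inner vertices for the equations of the second kind belong to Alice. Each player now has at most $85M$ vertices. Player $\beta$ attaches pendant vertices to $\rho^\beta$ by edges of weight $1$, until the two sides have $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$ vertices. The graph has constant diameter and weights $O(n)$. At most $8k$ edges cross between the players, and they do not depend on the input.

Let $\tau$ be the sum over all equations of $17-b$ times their weight, plus the number of pendant edges, minus $12kM$. By Lemma~\ref{lem:gadget}, once the signs of the variable and reference vertices are fixed, the best cut has value
\[\tau-8k\cdot\#\{\text{violated clauses}\}-2M\cdot\#\{p\in[k]:X_0(p)\ne X_1(p)\}.\]
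By Lemma~\ref{lem:enc}, $\OPT=\tau$ if the sets intersect, and $\OPT\le\tau-2\gamma kM$ otherwise. The equations have total weight $15kM$, so $\tau\le270kM+n\le500kM$. For $\eps_0=\gamma/300$ we get $(1-\eps_0)\tau>\tau-2\gamma kM$.

The players exchange their maximum degrees and the identifiers at the crossing edges, simulate an $R$-round algorithm, and compute $\tau$ and the value of the output. This takes $O((R+1)k\log n)$ bits. The value exceeds $\tau-2\gamma kM$ with probability at least $\psi$ if the sets intersect, and never if they are disjoint. A constant number of repetitions therefore decides disjointness. Theorem~\ref{thm:disj} gives $R+1=\Omega(N/\log^2n)$, and $N\ge n/\polylog n$.\qed
\end{proof}

\subsection{A Matching Algorithm}
For completeness, we adapt the sampling approach of \cite{BCD19} to weighted graphs.

\begin{theorem}\label{thm:upper}
For $0<\eps<1$, a $(1-\eps)$-approximation for weighted Max-Cut or weighted Max-Dicut can be found with high probability in $O(n/\eps^2)$ rounds in the \CONGEST{} model.
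\end{theorem}

\begin{proof}
Consider one connected component, of total weight $W$. Build a BFS tree, and use prefix sums to partition $[W]$ into intervals, one per edge, whose lengths are the edge weights. The root broadcasts $\lceil64n/\eps^2\rceil$ independent uniform elements of $[W]$ and collects the corresponding edges. It then computes an optimal cut of this sample and broadcasts it. With pipelining, this takes $O(n/\eps^2)$ rounds.

By Hoeffding's inequality, the fraction of the sample in a fixed cut differs from its fraction of the weight by more than $\eps/8$ with probability at most $2e^{-2n}$. By a union bound, with high probability this happens for no cut in any component. The output then has value at least $\OPT-\eps W/4\ge(1-\eps)\OPT$, since $\OPT\ge W/4$.\qed
\end{proof}

\section{A Hierarchy-Based Label Cover Instance}\label{sec:lc}
A \emph{Label Cover} instance consists of a probability distribution over edges $(u,w)$ between left and right vertices, a label set $\Sigma_y$ for every vertex $y$, and a map $\pi_{uw}:\Sigma_u\to\Sigma_w$ for every edge. A labeling $A$ satisfies the edge $(u,w)$ if $\pi_{uw}(A(u))=A(w)$. The \emph{value} of the instance is the maximum, over all labelings, of the probability that a random edge is satisfied.

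In this section we amplify the small gap of Lemma~\ref{lem:enc} into a gap of $1$ versus $\delta$, while keeping the bottlenecks. We describe the instance, analyze a game that corresponds to a single level, and then show that any good labeling wins the repeated game at some level.

\subsection{The Construction}
The construction has three integer parameters $s$, $Q$ and $t$, which will depend only on $\delta$. Let $L=Q^s-1$. We call the strings in $\{0,1\}^L$ \emph{leaves}, and the indices $j\in[L]$ \emph{levels}.

An \emph{input} consists of two nonempty sets $S_{j,0},S_{j,1}\subseteq[N_j]$ for each level $j$, where the $N_j$ are sufficiently large. The input is \emph{intersecting} if all $L$ pairs intersect, and \emph{disjoint} if all $L$ pairs are disjoint. Let $\Phi_{j,\beta}$ be the formula that Lemma~\ref{lem:enc} gives for $S_{j,\beta}$, with $M_j=N_j^2$ clauses and interface $[k_j]$. Intuitively, a leaf $\ell$ holds the formula $\Phi_{j,\ell_j}$ of every level $j$.

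Algorithm~\ref{alg:edge} defines the distribution of the edges. The symbol $\bot$ stands for a blank question. We call $K$ the \emph{height} of the edge.

\begin{algorithm}
\caption{Sampling an edge $(u,w)$}\label{alg:edge}
\begin{algorithmic}[1]
\State choose $K\in\{0,\dots,L\}$ uniformly, and then $\sigma\in\{0,1\}^K$ uniformly
\State for all $j\in[L]$ and $q\in[t]$, choose a uniform interface variable $p_{j,q}\in[k_j]$
\State for all $j\le K$ and $q\in[t]$, choose a uniform clause $c_{j,q}$ of $\Phi_{j,\sigma_j}$
\State $u\leftarrow(\sigma,p,c)$
\State choose a \emph{scale} $r\in[s]$ uniformly, and let $i=Q^r\lfloor K/Q^r\rfloor$
\State for all $j>i$ and $q\in[t]$, let $z_{j,q}=p_{j,q}$
\State for all $j\le i$ and $q\in[t]$, choose $z_{j,q}$ uniformly from a list of five options: the variables of the three literals of $c_{j,q}$, the variable $p_{j,q}$, and $\bot$
\State choose a uniform leaf $\ell$ that has $\sigma$ as a prefix
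\State $w\leftarrow(\ell,z)$
\end{algorithmic}
\end{algorithm}

The left vertices are all the possible triples $u$. A label of $u$ contains a separate partial assignment for every pair $(j,q)$. This assignment gives a value to $p_{j,q}$. If $j\le K$, it also gives values to the variables of $c_{j,q}$, and it must satisfy this clause.

The right vertices are all the pairs $(\ell,z)$ in which $\ell$ is a leaf and $z_{j,q}\in[4M_j]\cup\{\bot\}$. A label of $(\ell,z)$ contains one bit for every $(j,q)$ with $z_{j,q}\ne\bot$. The map $\pi_{uw}$ reads the value of $z_{j,q}$ from the $(j,q)$th partial assignment. Note that neither $\Sigma_w$ nor $\pi_{uw}$ depends on $\ell$. All label sets are nonempty and have size at most $16^{tL}$.

\begin{lemma}\label{lem:complete}
If the input is intersecting, then the instance has value $1$.
\end{lemma}

\begin{proof}
For each level $j$, let $X_{j,0},X_{j,1}$ be the assignments of Lemma~\ref{lem:enc}(a). Label $(\ell,z)$ by the bits $X_{j,\ell_j}(z_{j,q})$. Label $u$ according to $X_{j,\sigma_j}$ at the levels $j\le K$, and according to the common interface values at the levels $j>K$. On an edge, $\ell_j=\sigma_j$ for $j\le K$, and $z_{j,q}$ is an interface variable for $j>K$. Hence every edge is satisfied.\qed
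\end{proof}

\subsection{The Game of a Single Level}
The game $\mathcal G_j$ is played as follows. The verifier chooses a uniform $p\in[k_j]$. Independently for each $\beta\in\{0,1\}$, it chooses a uniform clause $c_\beta$ of $\Phi_{j,\beta}$, and derives $z_\beta$ from $c_\beta$ and $p$ as in Step~7 of Algorithm~\ref{alg:edge}.

The first prover receives $(p,c_0,c_1)$. For each $\beta$, it returns an assignment $a_\beta$ to $p$ and to the variables of $c_\beta$. The second prover receives $(z_0,z_1)$ and returns two bits $b_0,b_1$. The verifier accepts if (i) each $a_\beta$ satisfies $c_\beta$, (ii) $a_0(p)=a_1(p)$, and (iii) $b_\beta=a_\beta(z_\beta)$ whenever $z_\beta\neq\bot$.

\begin{lemma}\label{lem:game}
There is an absolute constant $\theta<1$ such that, if $S_{j,0}\cap S_{j,1}=\emptyset$, then the $t$-fold repetition of $\mathcal G_j$ has value at most $\theta^t$.
\end{lemma}

\begin{proof}
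Fix deterministic strategies for a single copy of the game. Let $X_0(z)$ be the bit $b_0$ returned on the question $(z,\bot)$, and let $X_1(z)$ be the bit $b_1$ returned on $(\bot,z)$. Variables that are never asked get arbitrary values.

By Lemma~\ref{lem:enc}(b), with probability at least $\gamma$ the triple $(p,c_0,c_1)$ is such that the restrictions of $X_0$ and $X_1$ fail (i) or (ii). For such a triple, either the answer of the first prover fails (i) or (ii), or some $a_\beta$ differs from $X_\beta$ on some variable $z$. In the latter case, the verifier chooses $z_\beta=z$ and $z_{1-\beta}=\bot$ with probability at least $1/25$, and then (iii) fails. Thus $\mathcal G_j$ has value at most $1-\gamma/25$. The answers have at most $8$ bits, so Theorem~\ref{thm:raz} applies.\qed
\end{proof}

\subsection{Soundness}
Given $0<\delta<1$, we set
\[s=\lceil2/\delta^2\rceil,\qquad Q=\lceil64/\delta^4\rceil,\]
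and we choose $t$ such that $\theta^t<\delta^4/32$. Throughout this subsection, $A$ is a labeling that satisfies a random edge with probability at least $\delta$. We write $u\sim w$ if $\pi_{uw}(A(u))=A(w)$.

Sample $u$, and run Steps 5--9 twice independently, obtaining $w$ with scale $r$ and $v$ with scale $r'$. By the Cauchy--Schwarz inequality, $\Pr[u\sim w,\ u\sim v]\ge\delta^2$. The two scales are equal with probability $1/s\le\delta^2/2$. By symmetry, we can therefore fix values $r>r'$ such that, conditioned on these scales,
\begin{equation}\label{eq:two}
\Pr[u\sim w,\ u\sim v]\ge\delta^2/2.
\end{equation}
The scales are independent of $u$, and they stay fixed from now on. Define
\[D=Q^{r'},\qquad i=Q^r\lfloor K/Q^r\rfloor,\qquad i'=D\lfloor K/D\rfloor,\qquad h=\max\{i,\ i'-D\}.\]
The last three are functions of $K$, and they satisfy $i\le h\le i'\le K<h+2D$.

At the levels $j$ with $h<j\le i'$, the vertex $w$ checks only the interface, whereas $v$ checks the clauses of $u$. We would like one and the same $w$ to be consistent with left vertices on both sides of such a level. The instance has no such edges, because the leaf of $w$ always extends $\sigma$. The next lemma shows that the leaf of $w$ can nevertheless be moved at a small cost.

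\begin{lemma}\label{lem:move}
Write $w=(\ell,z)$. Let $w^*=(\ell^*,z)$, where $\ell^*$ is a fresh uniform leaf with prefix $\sigma_{\le h}$, and define $u\sim w^*$ using the map $\pi_{uw}$. Then $\Pr[u\sim w^*,\ u\sim v]\ge\delta^2/4$.
\end{lemma}

\begin{proof}
For a string $\lambda$ of length at most $L$, let $F(\lambda,z)$ be the distribution of the label $A(\ell',z)$, where $\ell'$ is a uniform leaf with prefix $\lambda$. We view it as a vector indexed by the labels, so $\|F(\lambda,z)\|_2\le1$.

Condition on $u$, $v$ and $z$, and let $a=\pi_{uw}(A(u))$. The probabilities of $u\sim w$ and of $u\sim w^*$ are then the $a$th entries of $F(\sigma,z)$ and of $F(\sigma_{\le h},z)$, respectively. Put $F_j=F(\ell_{\le j},z)$. Since $\sigma=\ell_{\le K}$, we obtain
\begin{equation}\label{eq:diff}
\big|\Pr[u\sim w,\ u\sim v]-\Pr[u\sim w^*,\ u\sim v]\big|\le\E\,\|F_K-F_h\|_2 .
\end{equation}

The right-hand side involves only $K$, $\ell$ and $z$. The variables $K$ and $\ell$ are uniform and independent, and the distribution of $z$ given them depends only on $i$ and $\ell_{\le i}$. Hence, conditioned on $(i,\ell_{\le i},z)$, the height $K$ is uniform in $\{i,\dots,i+Q^r-1\}$, and the remaining bits of $\ell$ are uniform and independent of $K$.

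Under this conditioning, $F_i,F_{i+1},\dots,F_L$ is a martingale that is independent of $K$. Its increments are orthogonal, so the numbers $e_j=\E\|F_{j+1}-F_j\|_2^2$, for $i\le j<L$, sum to at most $1$. If $h\le j<K$, then $j<K<j+2D$. Thus every $j$ lies in the range $[h,K)$ for fewer than $2D$ values of $K$, and
\[\E\,\|F_K-F_h\|_2^2=\E_K\sum_{j=h}^{K-1}e_j\le\frac{2D}{Q^r}\le\frac2Q .\]
Removing the conditioning, the right-hand side of \eqref{eq:diff} is at most $\sqrt{2/Q}\le\delta^2/4$. The lemma now follows from \eqref{eq:two}.\qed
\end{proof}

\begin{theorem}\label{thm:lc}
For every $0<\delta<1$ there are $s$, $Q$ and $t$, independent of $N_1,\dots,N_L$, such that the Label Cover instance has value $1$ on every intersecting input, and value less than $\delta$ on every disjoint input.
\end{theorem}

\begin{proof}
The first claim is Lemma~\ref{lem:complete}. For the second, suppose that the input is disjoint and that a labeling $A$ as above exists.

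Sample $Z=(K,\sigma_{\le h},w^*)$ as in Lemma~\ref{lem:move}. Then sample two independent copies $(u,v)$ and $(u',v')$ of the pair $(u,v)$, conditioned on $Z$. Let $\mathcal E$ be the event that
\[u\sim w^*,\qquad u\sim v,\qquad u'\sim w^*,\qquad u'\sim v'.\]
By Lemma~\ref{lem:move} and the Cauchy--Schwarz inequality, $\Pr[\mathcal E]\ge\delta^4/16$.

Let $\sigma$ and $\sigma'$ be the strings of $u$ and $u'$. The distribution of $w^*$ given $K$ and $\sigma$ depends only on $K$ and $\sigma_{\le h}$. Hence, given $Z$, the bits of $\sigma$ and $\sigma'$ after position $h$ are uniform and independent. The event $i'=i$ has probability $D/Q^r\le1/Q$. Otherwise $i'\ge i+D$, so $h=i'-D$, and the two strings agree on all of the positions $h+1,\dots,i'$ with probability $2^{-D}\le1/Q$. Therefore, except with probability $2/Q$, there is a level $J$ with
\[i<J\le i'\qquad\text{and}\qquad\sigma_J\ne\sigma'_J .\]

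Fix $K$, $\sigma$ and $\sigma'$ for which such a level exists, and let $J$ be the first one. By symmetry, assume that $\sigma_J=0$. Fix also the leaves of $w^*$, $v$ and $v'$. Given all these, the remaining choices at different levels are independent. Fix them at every level other than $J$.

Consider level $J$. Since $J>i$, the vertex $w^*$ contains the variables $p_{J,1},\dots,p_{J,t}$, which are therefore common to $u$ and $u'$. Since $J\le K$, the vertices $u$ and $u'$ contain independent uniform clauses of $\Phi_{J,0}$ and of $\Phi_{J,1}$, respectively. Since $J\le i'$, the entries of $v$ and $v'$ are derived from these by Step~7. The remaining randomness is thus exactly that of the verifier in the $t$-fold repetition of $\mathcal G_J$.

The questions to the first prover determine $u$ and $u'$, and it answers with the level-$J$ parts of $A(u)$ and $A(u')$. The questions to the second prover determine $v$ and $v'$, and it answers with the level-$J$ parts of $A(v)$ and $A(v')$, using $0$ for blanks. Condition (i) holds by the definition of the labels. If $\mathcal E$ occurs, then $u\sim w^*$ and $u'\sim w^*$ give (ii), while $u\sim v$ and $u'\sim v'$ give (iii), in all $t$ coordinates.

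By Lemma~\ref{lem:game}, the conditional probability of $\mathcal E$ is at most $\theta^t$. Altogether, $\Pr[\mathcal E]\le2/Q+\theta^t<\delta^4/16$, a contradiction.\qed
\end{proof}

\section{Polynomial Lower Bounds in the \CONGEST{} Model}
We now turn the instance of Section~\ref{sec:lc} into a network. Every Label Cover edge is replaced by a constant number of parity equations, and every equation by a gadget of constant size. The number of network edges that cross a level therefore remains small. A hybrid argument then shows that a good approximation reveals information about the disjointness instance of some level.

\subsection{From Label Cover to Parity Equations}
Let $\eta<1/2$ be the reciprocal of an integer, and take the instance of Theorem~\ref{thm:lc} with $\delta=4\eta^3$. We apply H{\aa}stad's test \cite{Has01}.

A \emph{table} over a label set $\Sigma$ has one variable for each pair $\{f,-f\}$ with $f\in\{\pm1\}^\Sigma$. After a representative of each pair is fixed, an assignment to these variables is the same as a function $T:\{\pm1\}^\Sigma\to\{\pm1\}$ with $T(-f)=-T(f)$. Every right vertex $w$ gets a table $T_w$ over $\Sigma_w$, and every left vertex $u$ gets two tables $T_u,T'_u$ over $\Sigma_u$.

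To sample an equation, run Algorithm~\ref{alg:edge}, and choose $f\in\{\pm1\}^{\Sigma_w}$ and $g\in\{\pm1\}^{\Sigma_u}$ uniformly. Choose $\mu\in\{\pm1\}^{\Sigma_u}$ with independent entries, each equal to $-1$ with probability $\eta$. The equation is
\[T_w(f)\cdot T_u(g)\cdot T'_u\big(g\cdot\mu\cdot(f\circ\pi_{uw})\big)=1 .\]
It has the form $x_1x_2x_3=b$, for three distinct variables. We keep one equation for each outcome of the sampling. Its weight is the probability of the outcome, and its height is $K$. For an assignment to the variables, let $B(u,w)=\E[b\,x_1x_2x_3\mid u,w]$.

The following lemma is H{\aa}stad's analysis. We include the short proof, since we need the bound on the absolute value.

\begin{lemma}\label{lem:hastad}
If the input is intersecting, then some assignment satisfies equations of total weight $1-\eta$. If the input is disjoint, then every assignment has $\E|B(u,w)|\le\eta$, and in particular it satisfies weight at most $(1+\eta)/2$.
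\end{lemma}

\begin{proof}
In the first case, take a labeling $A$ of value $1$, and let every table evaluate its argument at the label of its vertex. The left-hand side of the equation then equals $\mu(A(u))$.

In the second case, for $U\subseteq\Sigma_u$, let $U^\oplus$ be the set of labels of $w$ with an odd number of preimages in $U$. Expanding the three tables in the Fourier basis gives
\[B(u,w)=\sum_{U}\widehat{T}_u(U)\,\widehat{T'_u}(U)\,\widehat T_w(U^\oplus)\,(1-2\eta)^{|U|}.\]
The tables are odd functions, so their coefficients at the empty set vanish. By Cauchy--Schwarz, Parseval's identity for $T'_u$, and the inequality $(1-2\eta)^{2|U|}\le1/(4\eta|U|)$,
\[B(u,w)^2\le\frac1{4\eta}\sum_{U\ne\emptyset}\frac{\widehat T_u(U)^2\,\widehat T_w(U^\oplus)^2}{|U|}.\]
Let every vertex $y$ independently choose a set $U$ with probability $\widehat T_y(U)^2$, and then a uniform label in $U$. Every element of $U^\oplus$ has a preimage in $U$, so the last sum is at most the probability that this labeling satisfies $(u,w)$. Theorem~\ref{thm:lc} gives $\E[B(u,w)^2]\le\delta/(4\eta)=\eta^2$.\qed
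\end{proof}

\subsection{The Network and Its Simulation}
In this subsection $\eta$ is fixed, and hidden constants may depend on it.

A \emph{gadget rule} specifies, for each $b\in\{\pm1\}$, a fixed graph or digraph with integer weights and five terminals. To apply the rule to an equation $x_1x_2x_3=b$ that was sampled at $(u,w)$, we add a copy of this graph with new inner vertices. Its terminals are $x_1,x_2,x_3$ and two \emph{reference vertices} $\rho_u^+,\rho_u^-$, which are shared by all the equations sampled at $u$. A rule may leave the reference vertices unused.

Every vertex has a \emph{home} leaf. The home of the variables of $T_w$, for $w=(\ell,z)$, is $\ell$. For a left vertex $u$ with string $\sigma\in\{0,1\}^K$, the leaf $\sigma0^{L-K}$ is the home of the variables of $T_u$ and $T'_u$, of $\rho_u^\pm$, and of the inner vertices of all equations sampled at $u$.

For an integer $N$, we set
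\[N_j=N^{(4tL)^{j-1}}\qquad(j\in[L]).\]
Then the number of vertices is at most a polynomial in $N$. Also, the weights of all equations are integer multiples of $1/\Lambda$, for an integer $\Lambda=O(\prod_j(M_jk_j)^t)$ that does not depend on the input. Hence there is a constant $\nu>0$ such that, for all large $n$ and $N=\lfloor n^\nu\rfloor$, there are at most $n/2^{L+1}$ vertices and $\Lambda\le n$.

We complete the network in two steps. First, let $W$ be the smallest multiple of $\Lambda$ that is at least $n/\eta$. Multiply the weights in each gadget by $W$ times the weight of its equation. Second, give every leaf new vertices until it is the home of a prescribed number of vertices, either $\lfloor n/2^L\rfloor$ or $\lceil n/2^L\rceil$, with $n$ vertices in total. One new vertex of every leaf is its \emph{hub}. Join each hub by edges of weight $1$ to all the other vertices of its leaf and to all the other hubs, with arbitrary directions for Max-Dicut. The network has diameter at most $3$ and integer weights $O(n)$. The hub edges have total weight at most $n+4^L\le2\eta W$.

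For Max-3Lin and Max-3SAT, a gadget is the incidence graph of a fixed list of constraints on $x_1,x_2,x_3$, and the weights are carried by the constraint vertices. In this case we omit the hub edges, and the reference and padding vertices are unused variables.

\begin{lemma}\label{lem:cut}
The vertices whose home is $\ell$, together with their incident edges and weights, are determined by the sets $S_{j,\ell_j}$, $j\in[L]$. For every level $j$, at most $\sqrt{N_j}\cdot\polylog N$ edges join vertices whose homes differ in bit $j$.
\end{lemma}

\begin{proof}
The right vertices and their tables do not depend on the input. The left vertices with string $\sigma$, their tables, and the equations sampled at them are determined by the formulas $\Phi_{j,\sigma_j}$ with $j\le K$. All the vertices in the gadgets of these equations have homes that begin with $\sigma$. This proves the first claim.

It also follows that an edge whose homes differ in bit $j$ either joins two hubs, or belongs to the gadget of an equation of height less than $j$. Each left vertex gives rise to $O(1)$ equations. The number of such edges is therefore
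\[O\Big(\prod_{j'<j}M_{j'}^t\cdot\prod_{j'\in[L]}k_{j'}^t\Big).\]
The second product is $\polylog N$. The first equals $1$ for $j=1$, and is at most $N_{j-1}^{2tL}=\sqrt{N_j}$ for $j>1$.\qed
\end{proof}

The hybrid argument needs a distributional form of Theorem~\ref{thm:disj}.

\begin{lemma}\label{lem:dist}
For every $\xi>0$ there is $\kappa>0$ such that, for all large $N$, there are distributions $\mathcal I$ over intersecting pairs and $\mathcal D$ over disjoint pairs of nonempty subsets of $[N]$ with the following property. For every public-coin protocol that uses at most $\kappa N$ bits, the acceptance probability under $\mathcal I$ exceeds the one under $\mathcal D$ by at most $\xi$.
\end{lemma}

\begin{proof}
Consider the finite zero-sum game in which one side chooses a deterministic protocol $\Pi$ with at most $\kappa N$ bits, and the other chooses an intersecting pair $y$ and a disjoint pair $y'$. The payoff is $\Pi(y)-\Pi(y')$.

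Suppose that the value of the game exceeds $\xi$. By the minimax theorem, some public-coin protocol accepts every intersecting pair with a probability that is larger by $\xi$ than that of every disjoint pair. Repeating it $O(1/\xi^2)$ times decides disjointness, which contradicts Theorem~\ref{thm:disj} if $\kappa$ is small enough. So the value is at most $\xi$, and we take $\mathcal I$ and $\mathcal D$ to be the marginals of an optimal distribution over $(y,y')$.\qed
\end{proof}

\begin{lemma}\label{lem:sim}
Fix a gadget rule and constants $C,C'$. Suppose that, without the hub edges, $\OPT\ge CW$ on every intersecting input and $\OPT\le C'W$ on every disjoint input. If $\alpha C>C'+2\eta$, then every $\alpha$-approximation requires $n^{\Omega(1)}$ rounds on these networks in the \CONGEST{} model.
\end{lemma}

\begin{proof}
Consider an $R$-round $\alpha$-approximation. Say that it \emph{succeeds} if the value of its output exceeds $(C'+2\eta)W$. It succeeds with probability at least $\psi$ on an intersecting input, and never on a disjoint input.

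Let $\mathcal I_j,\mathcal D_j$ be the distributions of Lemma~\ref{lem:dist} for $N_j$ and $\xi=\psi/(2L)$. For $0\le j\le L$, let $P_j$ be the probability of success when the pairs of the levels are drawn independently, from $\mathcal D_{j'}$ for $j'\le j$ and from $\mathcal I_{j'}$ for $j'>j$. Then $P_0\ge\psi$ and $P_L=0$, so $P_{j-1}-P_j\ge\psi/L>\xi$ for some $j$.

Alice and Bob receive $S_{j,0}$ and $S_{j,1}$. They use public coins to draw the pairs of the levels $j'<j$ from $\mathcal D_{j'}$, and those of the levels $j'>j$ from $\mathcal I_{j'}$. Alice takes the leaves with $\ell_j=0$, and Bob takes those with $\ell_j=1$. By Lemma~\ref{lem:cut}, each of them can construct its own part of the network, using a fixed range of identifiers for each leaf.

The players exchange their maximum degrees and the identifiers at the crossing edges, and simulate the $R$ rounds. They then exchange the outputs at the crossing edges and the values of their own parts, and accept if the algorithm succeeded. By Lemma~\ref{lem:cut}, this takes $(R+1)\sqrt{N_j}\cdot\polylog N$ bits.

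The protocol accepts with probability $P_{j-1}$ under $\mathcal I_j$ and with probability $P_j$ under $\mathcal D_j$. By Lemma~\ref{lem:dist}, it uses more than $\kappa N_j$ bits. Hence $R+1\ge\sqrt{N}/\polylog N=n^{\Omega(1)}$.\qed
\end{proof}

\subsection{A $16/17$ Bound for Max-Cut and a $12/13$ Bound for Max-Dicut}
The sequential reduction to Max-Cut joins all the gadgets to a single vertex that represents a constant. Such a vertex would destroy our bottlenecks, and the reference vertices take its place.

\begin{theorem}\label{thm:main}
For every constant $\alpha>16/17$ there is $c_\alpha>0$ such that every $\alpha$-approximation for weighted Max-Cut requires $\Omega(n^{c_\alpha})$ rounds in the \CONGEST{} model, even on graphs of diameter at most $3$ with integer weights $O(n)$. The same holds for weighted Max-Dicut and every constant $\alpha>12/13$.
\end{theorem}

\begin{proof}
For Max-Cut, the gadget of an equation $x_1x_2x_3=b$ consists of a copy of $H_b$ on $(x_1,x_2,x_3,\rho_u^+)$ and a copy of $H_{-b}$ on $(x_1,x_2,x_3,\rho_u^-)$. By Lemma~\ref{lem:gadget}, its best value given the signs of the terminals is
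\begin{multline*}
\big(16-b+b\,x_1x_2x_3\,\rho_u^+\big)+\big(16+b-b\,x_1x_2x_3\,\rho_u^-\big)\\
=32+b\,x_1x_2x_3\,(\rho_u^+-\rho_u^-).
\end{multline*}
Thus, without the hub edges, $\OPT/W$ is the maximum of
\[32+\E\big[(\rho_u^+-\rho_u^-)\,B(u,w)\big]\]
over the signs of the variables and the reference vertices.

On an intersecting input, take the assignment of Lemma~\ref{lem:hastad} with $\rho_u^+=1$ and $\rho_u^-=-1$. Then $\E[B(u,w)]=1-2\eta$, and the expression equals $34-4\eta$. On a disjoint input, it is at most $32+2\,\E|B(u,w)|\le32+2\eta$. Since $\alpha>16/17$, we can choose $\eta$ so that $\alpha(34-4\eta)>32+4\eta$, and Lemma~\ref{lem:sim} applies.

For Max-Dicut, use the gadgets of Theorem~\ref{thm:tssw}, multiplied by a positive integer $d$ that makes their weights integral. By Lemma~\ref{lem:hastad}, we can take $C=\frac{13}2(1-\eta)d$ and $C'=(6+\eta/2)d$. For $\alpha>12/13$ and small $\eta$, we again have $\alpha C>C'+2\eta$.\qed
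\end{proof}

\subsection{Optimal Thresholds for Max-3Lin and Max-3SAT}
\begin{theorem}\label{thm:csp}
In the \CONGEST{} model, weighted Max-3Lin and weighted Max-3SAT admit the expected ratios $1/2$ and $7/8$, respectively, with no communication. For every larger constant ratio $\alpha$ there is $c_\alpha>0$ such that an $\alpha$-approximation requires $\Omega(n^{c_\alpha})$ rounds, even with integer weights $O(n)$.
\end{theorem}

\begin{proof}
For the upper bounds, every variable chooses a uniformly random value.

For the lower bound on Max-3Lin, the gadget of an equation is the equation itself. Lemma~\ref{lem:hastad} gives $C=1-\eta$ and $C'=(1+\eta)/2$. For Max-3SAT, the gadget consists of the four clauses that exclude the four assignments violating the equation. All four clauses hold if the equation is satisfied, and exactly three hold otherwise. Hence $C=4-\eta$ and $C'=(7+\eta)/2$. In both cases $\alpha C>C'+2\eta$ for a sufficiently small $\eta$, and Lemma~\ref{lem:sim} completes the proof.\qed
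\end{proof}

\end{document}
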